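# A short consistency proof for locally sparse quantile estimation with functional interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Zhang and Ma proposed a locally sparse quantile estimator for a partially functional interaction model. Their main theorem gives a local minimizer that attains optimal rates and vanishes on the null regions. We first show that its design condition cannot be met, so the theorem as stated is vacuously true and has a proof of a few lines. We then weaken that condition to one that can be met and give a short, self-contained proof of the rates and of null-region recovery. The argument uses one auxiliary minimization, which counts nonzero blocks of spline coefficients, and one application of Bernstein's inequality. The nonvacuous theorem needs four qualifications: two on tuning, one on the bias of the scalar coefficients, and one on isolated zeros. Counterexamples show that none can be omitted.

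## 1. Introduction

In functional regression, a coefficient function is called locally sparse if it vanishes on part of its domain. Estimators that reproduce this feature have been developed for mean regression [2–4] and for quantile regression [1, 5]. Liang, Zhang and Ma [1] allow interactions between a functional covariate and scalar covariates. They combine the quantile loss with a roughness penalty and a sparse group version of the minimax concave penalty (MCP) [6].

The only proof of their main theorem that we know is the original one. It reparameterizes the model by a weighted projection and makes three separate comparisons of the objective, for the functional rate, the scalar rate and the zeros. It also draws on four lemmas of Sherwood and Wang [7]. The delicate region is the one where a coefficient function is small but nonzero, since the MCP is not flat there. This region is discarded in [1] because it shrinks, but it can contain a growing number of knot intervals.

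Our argument handles that region with ideas from sparse optimization. In $\ell_0$-penalized least squares, a global minimizer has no small nonzero entry, because deleting one would lower the objective [8]. Links between $\ell_0$ and concave penalties are studied in [9, 10]. Checking by subgradients that a restricted quantile fit is a local minimizer follows [7, 11], and our score expansion is of the classical type in [12, 13]. What we add is the use of the deletion argument for overlapping spline blocks and a nonsmooth loss. All these steps are proved below.

There are three results. First, we prove the theorem of [1] as stated, by showing that its hypotheses are incompatible. This has no statistical content. Second, we prove a version whose hypotheses can be met. Both rates and the zeros come from a single construction, and the only outside tools are textbook facts on splines, convex functions and independent sums. Third, we show that the original conclusions are false, without further qualification, once the design condition is weakened in this way. The second result is therefore a corrected theorem, and it does not cover the whole tuning range of [1].

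Section 2 gives the setting and the theorems, Section 3 the examples, and Section 4 some closing remarks. All proofs are in the Appendix.

## 2. Methods

### 2.1. Data and model settings

We observe independent triples $(X_i,z_i,y_i)$, $i=1,\dots,n$. Here $z_i\in\mathbb R^q$ with $q$ fixed, and $X_i$ is a function on an interval that we rescale to $[0,1]$. With $z_{i0}=1$, the model is

$$
y_i=m_i+z_i^\top\gamma^*+\epsilon_i,\qquad m_i=\sum_{k=0}^q z_{ik}\int_0^1X_i(t)\beta_k^*(t)\,dt,
$$

where $\Pr(\epsilon_i\le0\mid X_i,z_i)=\tau\in(0,1)$. We argue conditionally on the covariates. If conditions on them hold only with probability tending to one, we work on that event.

Let $\mathcal N_k$ be the zero set of $\beta_k^*$, and let $\mathcal N_k'$ be that set with its isolated points removed. As in [1], the true effects obey a hierarchy: the interactions vanish where the main effect does. We need it only in the form $\mathcal N_0'\subset\mathcal N_k'$ for all $k$.

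### 2.2. Estimation

Divide $[0,1]$ into $M=M_n$ equal closed cells $I_1,\dots,I_M$. Let $B=(B_1,\dots,B_{M+d})^\top$ be the B-splines of degree $d\ge2$ on this partition, with the usual repeated boundary knots. Put

$$
x_i=\int_0^1 X_iB,\qquad \psi_i=(x_i^\top,z_{i1}x_i^\top,\dots,z_{iq}x_i^\top)^\top,
$$

and let $\Psi$ and $Z$ have rows $\psi_i^\top$ and $z_i^\top$. For $b=(b_0^\top,\dots,b_q^\top)^\top$, write

$$
\beta_k=B^\top b_k,\qquad \|b_k\|_{W_l}^2=M\int_{I_l}\beta_k^2,\qquad \|b\|_{W_l}^2=\sum_{k=0}^q\|b_k\|_{W_l}^2 .
$$

The objective of [1] is

$$
Q(b,\gamma)=\frac1n\sum_{i=1}^n\rho_\tau(y_i-\psi_i^\top b-z_i^\top\gamma)+\eta\sum_{k=0}^q\int_0^1(\beta_k'')^2+\sum_{l=1}^M\Big\{\sum_{k=1}^qp_{\lambda_1}(\|b_k\|_{W_l})+p_{\lambda_2}(\|b\|_{W_l})\Big\}.
$$

Here $\rho_\tau(u)=u(\tau-1\{u<0\})$, and $p_\lambda(x)=\int_0^x(\lambda-t/\xi)_+\,dt$ with $\xi>0$ fixed. Thus $p_\lambda(x)\ge\lambda x/2$ on $[0,\xi\lambda]$, and $p_\lambda$ is constant on $[\xi\lambda,\infty)$.

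### 2.3. Theoretical properties

Throughout, $c$ and $C$ are positive constants that may change from line to line, $\|\cdot\|$ is the Euclidean norm, and

$$
\delta=n^{-r/(2r+1)},\qquad \lambda=\max(\lambda_1,\lambda_2).
$$

Let $f_i$ be the conditional density of $\epsilon_i$. Give $\mathbb R^n$ the inner product $\langle v,w\rangle_n=n^{-1}\sum_if_i(0)v_iw_i$, with norm $\|\cdot\|_n$. Let $\check Z$ be the residual of $Z$ after projection on the columns of $\Psi$ in this inner product. The hypotheses of [1] are as follows.

**Condition 1.** On a fixed neighborhood of zero, $c\le f_i\le C$ and $|f_i'|\le C$ for all $i$.

**Condition 2.** Each $\beta_k^*$ has $\alpha\ge1$ derivatives, the last being Hölder continuous with exponent $\nu\in(0,1]$. The index $r=\alpha+\nu$ satisfies $3/2<r\le d+1$.

**Condition 3.** We have $\int X_i^2\le C$ and $|z_{ik}|\le C$. The eigenvalues of $Mn^{-1}\Psi^\top\Psi$ and $n^{-1}\check Z^\top\check Z$ lie in $[c,C]$.

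**Condition 4.** $M\asymp n^{1/(2r+1)}$.

Three points of reading should be recorded. In [1], Condition 3 is printed with $\Psi\Psi^\top$ and $\check Z\check Z^\top$. These $n\times n$ matrices are singular for large $n$, so that version is void at once, and we use the intended Gram matrices. Condition 4 is printed with $O(\cdot)$ but used in both directions. The bound $r\le d+1$ is implicit in the spline approximation used there.

**Theorem 1** (Theorem 1 of [1]). *Suppose that Conditions 1–4 hold, $\delta/\min(\lambda_1,\lambda_2)\to0$, $\lambda\to0$ and $\eta=o(n^{-1/2})$. Then $Q$ has a local minimizer $(\hat b,\hat\gamma)$ such that, for $\hat\beta_k=B^\top\hat b_k$ and $k=0,\dots,q$:*

*(1) $\int(\hat\beta_k-\beta_k^*)^2=O_p(\delta^2)$ and $\|\hat\gamma-\gamma^*\|=O_p(n^{-1/2})$;*

*(2) with probability tending to one, $\hat\beta_k$ vanishes on $\mathcal N_k$.*

Appendix I proves this by showing that the bound on $\int X_i^2$ contradicts the lower eigenvalue bound. To obtain a theorem with content, we weaken the former and limit the bias caused by the penalties.

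**Condition 3′.** Condition 3 holds with $\int X_i^2\le C$ replaced by $\int|X_i|\le C$.

**Condition 5.** We have $\eta=O(M^{-\max(4,2r)})$ and, for every fixed $K>0$,

$$
\sum_{k=0}^q\int_0^1\beta_k^{*2}\,1\{|\beta_k^*|\le K\lambda\}=O(\delta^2).
$$

Condition 5 restricts only the tuning. The measure of $\{0<|\beta_k^*|\le h\}$ tends to zero with $h$, so for any true functions the displayed bound holds if $\lambda/\delta\to\infty$ slowly enough. If these measures are $O(h^a)$, it holds whenever $\lambda=O(\delta^{2/(2+a)})$. Any $\eta=O(1/n)$ is allowed. Condition (C3) in the preprint of [4] serves a similar purpose for small signals.

Let $\omega_n\in[0,1]$ be the largest cosine, in $\langle\cdot,\cdot\rangle_n$, between the column spaces of $Z$ and $(\Psi,m)$, where $m=(m_1,\dots,m_n)^\top$.

**Theorem 2.** *Suppose that Conditions 1, 2, 3′, 4 and 5 hold and $\delta/\min(\lambda_1,\lambda_2)\to0$. Then there is $(\hat b,\hat\gamma)$, a local minimizer of $Q$ with probability tending to one, such that for $k=0,\dots,q$:*

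*(1′) $\int(\hat\beta_k-\beta_k^*)^2=O_p(\delta^2)$ and $\|\hat\gamma-\gamma^*\|=O_p(n^{-1/2}+\omega_n\delta)$;*

*(2′) with probability tending to one, $\hat\beta_k$ vanishes on $\mathcal N_k'$.*

Conclusion (1) follows if $\omega_n=O(M^{-1/2})$. Conclusion (2′) covers every null interval together with its endpoints, and it equals (2) when there are no isolated zeros.

## 3. Examples

We first give a design to which Theorem 2 applies. Take $q=1$, $d=2$, $r=3$, $M\asymp n^{1/7}$, $\tau=1/2$, $\gamma^*=0$ and standard normal errors. Let $z_i$ and $\sigma_i$ be uniform random signs and let $U_i$ be uniform on $[0,1]$, all independent. Let $X_i$ be $\sigma_i$ times a smooth probability density that is determined by $U_i$ and supported within $1/n$ of $U_i$. We call this the *basic design*.

**Proposition 1.** *The basic design satisfies Condition 3′ with probability tending to one, and $\omega_n=O_p(\sqrt{M/n})=o_p(M^{-1/2})$. In each case below, no sequence of local minimizers of $Q$ satisfies both (1) and (2).*

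*(a) The design is arbitrary with $\int|X_i|\le C$ and $|z_{ik}|\le C$, and Conditions 2 and 4 hold. The function $\beta_1^*$ has a zero but is not identically zero, $\lambda_1\to0$, and $M\lambda_1^3\to\infty$.*

*In the other cases, start from the basic design with $\lambda_1=\lambda_2=\delta\log n$.*

*(b) $\beta_0^*=\beta_1^*=1+t^2$ and $\eta=n^{-1/2}/\log n$.*

*(c) $\beta_0^*=1+t^3$, $\beta_1^*=1$ and $\eta=0$. Replace $X_i$ by $X_i+z_i\varphi/\|\varphi\|_{L^2}$, where $\varphi$ is the residual of $\beta_0^*$ after $L^2$ projection on the splines.*

*(d) $\beta_0^*=\beta_1^*=t$ and $\eta=0$.*

Cases (a) and (b) show that $\lambda\to0$ and $\eta=o(n^{-1/2})$ cannot replace the two parts of Condition 5. Case (a) uses no eigenvalue assumption, so it also applies if Condition 3 is repaired by relaxing the eigenvalue bound. Case (c) shows that the term $\omega_n\delta$ cannot be dropped; a similar bias is known for partial splines [15]. Case (d) shows that isolated zeros must be excluded.

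## 4. Discussion

The proof of Theorem 2 never has to decide which borderline cells to keep. Minimizing the loss plus a multiple of the number of nonzero blocks makes that choice, and every surviving block lands where the MCP is flat.

The construction uses the true functions. Like Theorem 1, it asserts the existence of a good local minimizer and does not say which one an algorithm finds. We do not claim that Condition 5 is the weakest possible. Finally, the basic design varies with $n$. For a fixed square-integrable process, estimation of the slope is an ill-posed problem whose $L^2$ rate depends on the covariance spectrum [16].

## Appendix

We use the following standard facts [14]. The $B_j$ are nonnegative, sum to one, and satisfy $\int B_j\le1/M$. On $I_l$ only $B_l,\dots,B_{l+d}$ are nonzero, and uniformly in $l$ and $M$,

$$
\|b_k\|_{W_l}\asymp\sup_{I_l}|B^\top b_k|\asymp\|(b_{k,l},\dots,b_{k,l+d})\|. \tag{A.1}
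$$

Under Condition 2 there are splines $\tilde\beta_k=B^\top b_k^*$ with $\sup|\tilde\beta_k-\beta_k^*|\le CM^{-r}$. Note also that $\delta\asymp M^{-r}\asymp\sqrt{M/n}$.

### I. Proof of Theorem 1

By the Cauchy–Schwarz inequality,

$$
\|x_i\|^2\le\sum_j\Big(\int B_j\Big)\Big(\int X_i^2B_j\Big)\le\frac1M\int X_i^2\le\frac CM .
$$

So $Mn^{-1}\sum_ix_ix_i^\top$ has trace at most $C$. It is a principal submatrix of $Mn^{-1}\Psi^\top\Psi$ of order $M+d$, so its trace is also at least $c(M+d)$. Hence $M$ is bounded, contrary to Condition 4. The hypotheses are never satisfied, and the theorem holds vacuously. ∎

### II. Notation and Lemma 1

Assume Conditions 1, 2, 3′ and 4. Rescale by

$$
\theta=(M^{-1/2}b,\gamma),\qquad \theta^*=(M^{-1/2}b^*,\gamma^*),\qquad a_i=(M^{1/2}\psi_i,z_i).
$$

These vectors have dimension $O(M)$. The $i$th residual is $\epsilon_i-v_i(\theta)$, where $v_i(\theta)=a_i^\top\theta-m_i-z_i^\top\gamma^*$. Then, for all vectors $u$,

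$$
\|a_i\|\le C\sqrt M,\qquad |v_i(\theta^*)|\le C\delta,\qquad \frac1n\sum_i(a_i^\top u)^2\asymp\|u\|^2. \tag{A.2}
$$

The first two bounds follow from $\sum_j|x_{ij}|\le\int|X_i|\le C$ and the choice of $b^*$. In the third, the upper bound is immediate. The lower bound follows from

$$
\|\Psi b+Z\gamma\|_n\ge\|\check Z\gamma\|_n\ge c\|\gamma\|,\qquad cM^{-1/2}\|b\|\le\|\Psi b+Z\gamma\|_n+C\|\gamma\|.
$$

Let $R(\theta)$ be the roughness penalty. Define the convex part of $Q$, its noiseless quadratic counterpart, and the score by

$$
L(\theta)=\frac1n\sum_i\rho_\tau(\epsilon_i-v_i(\theta))+R(\theta),\qquad J(\theta)=\frac12\|v(\theta)\|_n^2+R(\theta),
$$

$$
g=\frac1n\sum_ia_i(\tau-1\{\epsilon_i\le0\}).
$$

Let $\mathcal B=\{\theta:\|\theta-\theta^*\|\le\delta\log n\}$, and let $\partial L$ denote the subdifferential.

**Lemma 1.** *For any $\eta\ge0$ and any nonrandom set $\mathcal U$ of at most $n$ unit vectors,*

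$$
\sup_{u\in\mathcal U,\ \theta\in\mathcal B,\ s\in\partial L(\theta)}\big|u^\top\{s-\nabla J(\theta)+g\}\big|=o_p(n^{-1/2}).
$$

*Proof.* Put $\zeta=\sqrt M\,\delta\log n$. Since $r>3/2$,

$$
\zeta M\log n\asymp M^2n^{-1/2}\log^2n\to0. \tag{A.3}
$$

On $\mathcal B$, (A.2) gives $\max_i|v_i|\le C\zeta$ and $\|v\|_n\le C\delta\log n$. With $w_i=a_i^\top u$, the quantity to be bounded is

$$
\frac1n\sum_iw_i\big[\chi_i-1\{\epsilon_i\le0\}-f_i(0)v_i(\theta)\big], \tag{A.4}
$$

where $1\{\epsilon_i<v_i(\theta)\}\le\chi_i\le1\{\epsilon_i\le v_i(\theta)\}$. After adding $-\mathcal U$ to $\mathcal U$, it suffices to bound (A.4) from above.

Take an $n^{-2}$-net of $\mathcal B$ with at most $e^{CM\log n}$ points. For the net point $\theta'$ nearest to $\theta$, set

$$
Y_i=w_i\big[1\{\epsilon_i\le v_i(\theta')+\operatorname{sgn}(w_i)/n\}-1\{\epsilon_i\le0\}\big].
$$

For large $n$ we have $|v_i(\theta)-v_i(\theta')|<1/n$, so $w_i[\chi_i-1\{\epsilon_i\le0\}]\le Y_i$. By Condition 1, Cauchy–Schwarz and (A.3),

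$$
\frac1n\sum_i|EY_i-w_if_i(0)v_i(\theta)|\le\frac Cn\sum_i|w_i|\{v_i(\theta)^2+n^{-1}\}\le C(\zeta\delta\log n+n^{-1})=o(n^{-1/2}).
$$

Thus (A.4) is at most $n^{-1}\sum_i(Y_i-EY_i)+o(n^{-1/2})$. For fixed $(u,\theta')$, the $Y_i$ are independent, are bounded by $C\sqrt M$, and have total variance at most $Cn\zeta$. For $0<\varepsilon\le1$, Bernstein's inequality gives

$$
\Pr\Big\{\sum_i(Y_i-EY_i)>\varepsilon\sqrt n\Big\}\le\exp\Big(-\frac{c\varepsilon^2n}{n\zeta+\sqrt{nM}}\Big)\le e^{-c\varepsilon^2/\zeta}.
$$

By (A.3), the sum of these probabilities over at most $2ne^{CM\log n}$ pairs $(u,\theta')$ tends to zero. ∎

Each coordinate of $g$ has mean zero and variance at most $C/n$. Applying the lemma to the coordinate vectors therefore gives

$$
D:=\sup_{\theta\in\mathcal B,\ s\in\partial L(\theta)}\|s-\nabla J(\theta)\|=O_p(\delta). \tag{A.5}
$$

Integration along segments shows that $L-J$ is $D$-Lipschitz on $\mathcal B$.

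### III. Proof of Theorem 2

*Bounds on $J$.* Any polynomial $P$ of degree at most $d$ satisfies $\sup_{I_l}|P''|\le CM^2\sup_{I_l}|P|$, by scaling. With (A.1), this gives $R(\theta)\le C\eta M^4\|\theta\|^2$. Applied on each cell to $\tilde\beta_k$ minus a Taylor polynomial of $\beta_k^*$ of degree $\alpha$, it gives $|\tilde\beta_k''|\le C(1+M^{2-r})$. By Condition 5 and (A.2), the Hessian $H$ of $J$ therefore has eigenvalues in $[c,C]$, and $J(\theta^*)\le C\delta^2$. Since $J$ is a nonnegative quadratic,

$$
\|\nabla J\|^2\le CJ,\qquad c\|\theta-\theta^*\|^2-C\delta^2\le J(\theta)\le C\|\theta-\theta^*\|^2+C\delta^2. \tag{A.6}
$$

*Construction.* Each MCP term involves one cell $I_l$ and either one interaction or all $q+1$ functions. Call the set $A$ of coordinates on which it depends a *block*. By (A.1), the argument of that term is of order $\sqrt M\|\theta_A\|$. Blocks have bounded size, and each coordinate lies in at most $2(d+1)$ of them.

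Let $h=K\lambda$, where the constant $K$ will be chosen in Step 2. Below, $c$ and $C$ do not depend on $K$, although $O$ and $O_p$ bounds may. Call a block *weak* if each of its true functions satisfies $|\beta_k^*|\le h$ throughout its cell, and *strong* otherwise. Let $\theta^\circ$ be $\theta^*$ with all weak blocks set to zero. By (A.1) and Condition 5,

$$
\|\theta^\circ-\theta^*\|^2\le\sum_{A\text{ weak}}\|\theta_A^*\|^2\le C\sum_k\int\beta_k^{*2}1\{|\beta_k^*|\le h\}+C\delta^2=O(\delta^2). \tag{A.7}
$$

Since $h/\delta\to\infty$, (A.1) also gives, for large $n$,

$$
\|\theta_A^*\|\ge ch/\sqrt M\quad\text{for every strong }A. \tag{A.8}
$$

Let $N(\theta)$ count the blocks with $\theta_A\ne0$, and put $\mu=\kappa h^2/M$ for a small constant $\kappa$. Define

$$
\hat\theta\in\arg\min\{L(\theta)+\mu N(\theta):\ \theta\in\mathcal B,\ \theta_A=0\text{ for all weak }A\}.
$$

The minimum exists because $N$ is lower semicontinuous and the feasible set is compact and contains $\theta^\circ$ for large $n$. Call $A$ *active* if $\hat\theta_A\ne0$.

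*Step 1: the functional rate.* Put $\Delta=\|\hat\theta-\theta^*\|$. The difference $N(\theta^\circ)-N(\hat\theta)$ is at most the number of inactive strong blocks. By (A.8) and bounded overlap, that number is at most $CM\Delta^2/h^2$. Comparing $\hat\theta$ with $\theta^\circ$ and using (A.5)–(A.7), we obtain

$$
c\Delta^2-C\delta^2\le J(\hat\theta)\le J(\theta^\circ)+D\|\hat\theta-\theta^\circ\|+C\kappa\Delta^2\le O_p(\delta^2)+D\Delta+C\kappa\Delta^2 .
$$

Fix $\kappa$, independently of $K$, so that $C\kappa\le c/2$. Then $\Delta=O_p(\delta)$, and

$$
\int(\hat\beta_k-\beta_k^*)^2\le C(\Delta^2+\delta^2)=O_p(\delta^2).
$$

From now on we work on the event that $2\Delta<\delta\log n$ and the supremum in Lemma 1, for the coordinate vectors, is at most $n^{-1/2}$. Its probability tends to one.

Let $\mathcal E$ be the subspace of vectors that vanish on all inactive blocks. Points of $\mathcal E\cap\mathcal B$ are feasible and have $N\le N(\hat\theta)$. Since $\hat\theta$ is interior to $\mathcal B$, it minimizes the convex function $L$ over $\mathcal E$. Hence some $s\in\partial L(\hat\theta)$ is orthogonal to $\mathcal E$. By (A.5) and (A.6), $\|s\|=O_p(\delta)$.

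*Step 2: active blocks are large.* Let $A$ be active, and hence strong. Let $u\in\mathcal E$ agree with $\hat\theta$ on $A$ and vanish elsewhere.

If $\|u\|\ge\Delta$, then $2\|u\|\ge\|\theta_A^*\|\ge ch/\sqrt M$. Otherwise $\hat\theta-u$ is feasible and has fewer nonzero blocks than $\hat\theta$. For $s'\in\partial L(\hat\theta-u)$, minimality, convexity and Lemma 1 then give

$$
\mu\le L(\hat\theta-u)-L(\hat\theta)\le(s-s')^\top u\le u^\top Hu+2n^{-1/2}\|u\|_1\le C\|u\|^2+n^{-1}.
$$

Here we used $s^\top u=0$ and the bounded size of $A$. Since $n\mu\asymp h^2/\delta^2\to\infty$, we again get $\|u\|\ge ch/\sqrt M$.

Every active MCP term thus has argument at least $cK\lambda$. Choose $K$ so that $cK>\xi$.

*Step 3: local minimality.* By Step 2, the active MCP terms are constant near $\hat\theta$. The vector $s$ is supported on the inactive blocks. For all sufficiently small $u$, therefore,

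$$
Q(\hat\theta+u)-Q(\hat\theta)\ge\big\{c\sqrt M\min(\lambda_1,\lambda_2)-\|s\|\big\}\sum_{A\text{ inactive}}\|u_A\| .
$$

The factor in braces is positive with probability tending to one, so $\hat\theta$ is then a local minimizer of $Q$.

*Step 4: the scalar rate.* The $\gamma$-coordinates lie in no block, so $s$ vanishes on them. Lemma 1 gives $\nabla_\gamma J(\hat\theta)=O_p(n^{-1/2})$. For $u=\hat\gamma-\gamma^*$,

$$
c\|u\|^2\le\|Zu\|_n^2=u^\top\nabla_\gamma J(\hat\theta)-\langle Zu,\Psi\hat b-m\rangle_n\le\|u\|\big\{O_p(n^{-1/2})+C\omega_n(\Delta+\delta)\big\}.
$$

This completes (1′).

*Step 5: the zeros.* Let $t\in\mathcal N_k'$. Zeros of $\beta_k^*$ accumulate at $t$, so by repeated use of Rolle's theorem its derivatives of order at most $\alpha$ vanish there. Taylor's theorem gives $|\beta_k^*|\le CM^{-r}\le h$ on a cell containing $t$, for large $n$ and uniformly in $t$. If $k\ge1$, the block of $\beta_k$ on that cell is weak. If $k=0$, the hierarchy gives the same bound for all $q+1$ functions, so their joint block is weak. In both cases $\hat\beta_k(t)=0$ by construction, which proves (2′). ∎

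### IV. Proof of Proposition 1

*The basic design.* We have $\int|X_i|=1$ and $\|x_i-\sigma_iB(U_i)\|\le CM/n$. Hence, in operator norm,

$$
Ea_ia_i^\top=\operatorname{diag}\Big(M\int BB^\top,\ M\int BB^\top,\ 1\Big)+o(1).
$$

Its eigenvalues lie in $[c,C]$ by (A.1). The expected squared Frobenius distance from $n^{-1}\sum_ia_ia_i^\top$ to its mean is $O(M^2/n)=o(1)$. The two matrices in Condition 3′ are a principal submatrix of this sample matrix and its Schur complement, so the condition holds with probability tending to one.

The $i$th row of $(\Psi,m)$ is $\sigma_i$ times a function of $(U_i,z_i)$. Given these pairs, $n\omega_n^2$ is therefore the squared length of the projection of the random sign vector $(\sigma_iz_i)_i$ on a fixed space of dimension $O(M)$. Thus $E\omega_n^2=O(M/n)$.

In each case below, suppose that local minimizers satisfying (1) exist. By (A.1),

$$
\|\hat\theta-\theta^*\|=O_p(\delta),\qquad \sup|\hat\beta_k-\beta_k^*|=O_p(\sqrt M\,\delta)=o_p(1/M). \tag{A.9}
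$$

The statements that follow hold with probability tending to one.

*Case (a).* The Lipschitz function $|\beta_1^*|$ takes the value $\xi\lambda_1/2$. By (A.9), at least $cM\lambda_1$ cells then have $x=\|\hat b_1\|_{W_l}\in[\xi\lambda_1/4,3\xi\lambda_1/4]$. For each of them, $xp_{\lambda_1}'(x)\ge c\lambda_1^2$.

Replace $\hat b$ by $(1-\varepsilon)\hat b$. No penalty term increases, and the loss increases by at most $\varepsilon\max_i|\psi_i^\top\hat b|\le C\varepsilon$. The right derivative of $Q$ at $\varepsilon=0$ is thus at most $C-cM\lambda_1^3<0$, which contradicts local minimality.

*A remark for cases (b)–(d).* Here $\sup_{I_l}|\beta_k^*|\ge1/M$ on every cell, while $\lambda=o(1/M)$. All MCP terms are therefore constant near any point satisfying (A.9). A local minimizer of this kind has $0\in\partial L(\hat\theta)$.

*Case (b).* By (A.5), $\|\nabla J(\hat\theta)\|=O_p(\delta)$. By (A.2), the same bound holds for $\nabla(J-R)(\hat\theta)$. Hence $\|\nabla R(\hat\theta)\|=O_p(M^{-3})$.

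On the other hand, $B_1(t)=(1-Mt)_+^2$. By (A.9) and the polynomial inequality in Appendix III, $\hat\beta_0''=2+O_p(M^{-1/2})$ on $I_1$. The first coordinate of $\nabla R(\hat\theta)$ is therefore

$$
2\eta\sqrt M\int\hat\beta_0''B_1''=(8+o_p(1))\,\eta M^{3/2}.
$$

This has order $M^{-2}/\log n$, a contradiction.

*Case (c).* On each cell $\varphi$ is a monic cubic, so $\int_{I_l}\varphi^2\ge cM^{-7}$. Together with spline approximation, this gives $e_n:=\|\varphi\|_{L^2}\asymp\delta$.

The modification leaves $\Psi$ and $Z$ unchanged and keeps $\int|X_i|\le2$, so Condition 3′ still holds. It adds $z_ie_n$ to $y_i$. Thus $(\hat b,\hat\gamma-e_n)$ is a local minimizer for the basic design and satisfies (A.9). By the remark, the calculation in Step 4 applies to it and gives $\hat\gamma-e_n=O_p(n^{-1/2})$. Since $\sqrt n\,e_n\to\infty$, this contradicts $\hat\gamma=O_p(n^{-1/2})$.

*Case (d).* The true functions are splines, so we may take $\tilde\beta_k=\beta_k^*$. Then $\nabla J(\theta)=H(\theta-\theta^*)$, and the first coordinate of $\theta^*$ is zero. Let $u$ be the first column of $H^{-1}$, so that $\|u\|\asymp1$. The remark and Lemma 1 give

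$$
\sqrt{n/M}\,\hat\beta_0(0)=\sqrt n\,\hat\theta_1=\sqrt n\,u^\top g+o_p(1).
$$

By (A.2), $\sqrt n\,u^\top g$ is a sum of independent centered terms of size $O(\sqrt{M/n})$, with total variance in $[c,C]$. The Lindeberg central limit theorem yields $\Pr\{\hat\beta_0(0)=0\}\to0$. Since $0\in\mathcal N_0$, conclusion (2) fails. ∎
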